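\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\def\argmin{\mathop{\rm arg\,min}}
\def\sgn{\mathop{\rm sgn}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\sd{\mathop{\rm sd}\nolimits}
\def\real{\mathbb{R}}
\def\rE{{\rm E}}
\def\rP{{\rm P}}
\def\lam{\lambda}
\def\Lam{\Lambda}
\def\hbeta{\widehat\beta}
\def\hQ{\widehat Q}
\def\scrA{{\mathscr A}}
\def\scrB{{\mathscr B}}
\def\scrF{{\mathscr F}}
\def\scrG{{\mathscr G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\centerline{\bf\large Standardizing The Lasso By Its Own Hessian:}
\centerline{\bf\large Failure, A Convex Correction}
\centerline{\bf\large And The Price Of Unknown Weights}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\it Abstract:}
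In $\ell_1$-penalized likelihood, the natural weight of a coefficient is the square root of its Fisher information. Huang and Zhang suggested estimating it from the Hessian of the loss at the penalized fit itself. We ask whether this plug-in Lasso, or any other estimator, matches the Lasso that knows the true weights. The plug-in equations always have a solution. One solution attains the oracle bound if that bound, summed over the sample, is smaller than the effective sample size of every covariate. The condition is sharp up to a logarithmic factor. Just beyond it there is a logistic regression where the oracle converges at nearly the rate $n^{-1/2}$, while every solution at every penalty level is inconsistent. We then correct the equations so that they describe a convex program. For every design, at the universal penalty level, the corrected estimator attains the oracle bound up to an explicit remainder that involves only the relevant covariates. A matching lower bound shows that the order of this remainder cannot be improved.

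\medskip\noindent
{\it Running title:} The Hessian standardized Lasso

\noindent
{\it Key words:} Weighted Lasso, Fisher information, logistic regression, oracle inequality, maximum entropy, adaptation.

\section{Introduction}

The Lasso \cite{Tib96} admits a covariate when its score reaches the penalty level. Scores of different covariates are comparable only after division by their standard deviations. In linear regression the design determines these standard deviations up to a common factor. In logistic regression each of them depends on the unknown coefficients in its own way. A covariate that is concentrated on easily classified subjects has a much less variable score than its length suggests.

Several ways around this difficulty have been developed. Finite-sample analyses of the logistic Lasso such as \cite{vdG08,Bach10,Kwe16} calibrate the penalty by a worst-case bound on the noise. \cite{BCW11,SZ12} estimated one common noise level within a convex program for linear regression. \cite{SST10} obtained bounds that improve when the overall loss is small, again in terms of a single noise level. Coordinatewise weights with finite-sample guarantees were constructed by \cite{BLR11} for density estimation and by \cite{IPR16} for Poisson regression. Both rely on an unbiased estimator of the variance, and there is none for a single binary response. The iterated penalty loadings of \cite{BCCH12} and the bootstrapped penalty level of \cite{CS21} use a preliminary fit, and are justified asymptotically under sparsity and regularity conditions on the design.

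Huang and Zhang \cite[Section 2.1]{HZ12} proved oracle inequalities for a general convex loss with data dependent weights, and mentioned the choice $\widehat w_j=\{\ddot\psi_{jj}(\hbeta)\}^{1/2}$, where $\ddot\psi(\hbeta)$ is the Hessian at the estimator itself. Their theorems hold in an event where the weights are large enough to dominate the noise. They do not examine whether this choice of weights has that property. Scaling by the Hessian was later advocated, with an iterative algorithm, in \cite{MMB23}. The proposal is circular: a closer fit lowers the weights, and lower weights permit a closer fit. To our knowledge, the consequences have not been analyzed.

This article asks whether the true Fisher weights can be replaced by fitted ones, and at what cost. The benchmark is the bound $2\rho$ of \cite{HZ12} on the symmetrized Bregman divergence of the Lasso with the true weights, where $\rho$ is the value of its penalty at the target. The answer has three parts.
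\begin{itemize}
\item The plug-in Lasso has a solution matching the benchmark when $n\rho$ is small compared with the least effective sample size $N_*$ of a covariate. When $n\rho$ is allowed to be of order $N_*(\log n)^{3/2}$, all its solutions can be inconsistent, however the penalty level is chosen.
\item A convex correction has error at most $6\rho+4R/\log(e+R/\rho)$ for every design. The quantity $R$ is of second order in the penalty level and does not involve the irrelevant covariates. When $R=o(\rho)$, the error is at most $(2+o(1))\rho$.
\item The term $R/\log(e+R/\rho)$ is unavoidable in logistic regression, up to a constant factor, for any estimator that is accurate when there is no signal.
\end{itemize}

Section 2 sets up the problem. Section 3 treats the plug-in Lasso, Section 4 the convex correction and Section 5 the lower bound. Section 6 contains some discussion, and the proofs are collected in an appendix.

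\section{Hessian standardized convex minimization}

\subsection{The model and the plug-in equations}

Let $y_1,\ldots,y_n$ be independent responses in a finite set. Given probability mass functions $\nu_i>0$ and statistics $u_i(y)=(u_{ij}(y),j\le p)$, consider the laws $P_{i,\beta}(y)\propto\nu_i(y)e^{\langle\beta,u_i(y)\rangle}$. Up to a constant, the average negative log-likelihood is
\[
\ell(\beta)=\psi(\beta)-\langle\beta,z\rangle,\qquad
\psi(\beta)=\frac1n\sum_{i}\log\sum_y\nu_i(y)e^{\langle\beta,u_i(y)\rangle},\qquad
z=\frac1n\sum_iu_i(y_i).
\]
This covers logistic, binomial and multinomial regression with a fixed design. Let $d_{ij}=\max_yu_{ij}(y)-\min_yu_{ij}(y)$ and $d_j=\max_id_{ij}$. We assume $d_j>0$ for all $j$.

For any $n$-tuple $Q=(Q_1,\ldots,Q_n)$ of laws for the responses, put
\[
\mu_j(Q)=\frac1n\sum_i\rE_{Q_i}u_{ij},\qquad
\sigma_j(Q)=\Big\{\frac1n\sum_i\Var_{Q_i}u_{ij}\Big\}^{1/2},\qquad
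w_j(Q)=\sigma_j(Q)+\delta_j.
\]
The constants $\delta_j\ge0$ are optional floors. For $P_\beta=(P_{i,\beta},i\le n)$ we have $\mu(P_\beta)=\dot\psi(\beta)$ and $\sigma_j^2(P_\beta)=\ddot\psi_{jj}(\beta)$. Consider the conditions
\begin{equation}\label{KKT}
\begin{cases}
z_j-\mu_j(\hQ)=\lam w_j(\hQ)\sgn(\hbeta_j)&\hbox{if }\hbeta_j\ne0,\\
|z_j-\mu_j(\hQ)|\le\lam w_j(\hQ)&\hbox{for all }j.
\end{cases}
\end{equation}
We call $\hbeta$ a {\it plug-in solution} if (\ref{KKT}) holds with $\hQ=P_{\hbeta}$. It is then a weighted Lasso whose weights are computed from its own Hessian. The suggestion of \cite{HZ12} is the case $\delta_j=0$.

\begin{example}\label{ex-logit}
\textbf{(Logistic regression)} Let $y_i\in\{0,1\}$, let $\nu_i$ be uniform and let $u_{ij}(y)=x_{ij}y$, where the design $X$ has rows $x^i$ and columns $x_j$. Then $d_{ij}=|x_{ij}|$. A tuple $Q$ is a vector $\pi$ of success probabilities, and $\sigma_j^2(Q)=n^{-1}\sum_ix_{ij}^2\pi_i(1-\pi_i)$. The tuple $P_\beta$ corresponds to $\pi_i(\beta)=1/(1+e^{-x^i\beta})$.
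\end{example}

\subsection{The oracle benchmark and basic inequalities}

Let $K(Q,Q')=n^{-1}\sum_i\sum_yQ_i(y)\log\{Q_i(y)/Q_i'(y)\}$ and $\Delta(Q,Q')=K(Q,Q')+K(Q',Q)$. Within the model, $\Delta$ is the symmetrized Bregman divergence of $\psi$. Write $P^*$ for the true laws. Unless stated otherwise, $P^*=P_{\beta^*}$. Define
\[
\sigma_j^*=\sigma_j(P^*),\quad w_j^*=w_j(P^*),\quad W={\rm diag}(w^*),\quad
z^*=\max_j|z_j-\mu_j(P^*)|/w_j^*.
\]
By \cite[Lemma 1(i)]{HZ12}, every minimizer $\widetilde\beta$ of $\ell(\beta)+\lam\sum_jw_j|\beta_j|$ satisfies
\begin{equation}\label{HZ}
\Delta(P_{\widetilde\beta},P^*)\le2\lam\sum_jw_j|\beta_j^*|
\qquad\hbox{if }\ |z_j-\mu_j(P^*)|\le\lam w_j\ \hbox{ for all }j.
\end{equation}
The {\it oracle Lasso} uses $w_j=w_j^*$. When $z^*\le\lam$ its error is at most $2\rho$, where $\rho$ is the first of the three quantities
\begin{equation}\label{rho}
\rho=\lam|W\beta^*|_1,\qquad R=\lam^2\|\beta^*\|^2,\qquad N_*=\min_j\,n(\sigma_j^*/d_j)^2 .
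\end{equation}
Here
\[
\|\beta\|=\max_{g\in\real^n,\,|g|_2=1}\ \sum_j|\beta_j|\Big(\sum_id_{ij}^2g_i^2\Big)^{1/2}.
\]
With $S=\{j:\beta_j^*\neq0\}$, this norm satisfies
\begin{equation}\label{norm}
\|\beta^*\|\le\sum_jd_j|\beta_j^*|,\qquad
\|\beta^*\|^2\le|S|\max_i\sum_j(d_{ij}\beta_j^*)^2 .
\end{equation}
We call $n(\sigma_j^*/d_j)^2$ the effective sample size of covariate $j$. For the indicator of a group in logistic regression, it is the variance of the number of events in the group. The next lemma controls the weights by the quality of the fit.

\begin{lemma}\label{lem-w}
For all $\beta$, all $Q,Q'$ with positive masses and all $A\ge e$,
\begin{eqnarray}
\sum_j|\beta_j|\,|w_j(Q)-w_j(Q')|&\le&\|\beta\|\min\big\{K(Q,Q'),\ \Delta(Q,Q')/4\big\}^{1/2},\label{w1}\\
\sum_j|\beta_j|\,w_j(Q)&\le&A^{1/2}\sum_j|\beta_j|w_j(Q')+\|\beta\|\Big\{\frac{2\Delta(Q,Q')}{\log A}\Big\}^{1/2}.\label{w2}
\end{eqnarray}
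The bound in terms of $K(Q,Q')$ holds for every $Q$.
\end{lemma}

\begin{lemma}\label{lem-noise}
Let $\lam_0=\sqrt{(2/n)\log(2p/\epsilon_0)}$. For any $P^*$, with probability at least $1-\epsilon_0$,
\[
|z_j-\mu_j(P^*)|\le\lam_0\sigma_j^*+\lam_0^2d_j/6\qquad\hbox{for all }j.
\]
In this event $z^*\le\lam_0$ if $\delta_j=\lam_0d_j/6$, and $z^*\le\lam_0\{1+(\lam_0/6)(n/N_*)^{1/2}\}$ if $\delta_j=0$.
\end{lemma}

Thus the universal level $\lam_0$ is valid for the oracle, and the floors are not needed once $N_*\gg\log(p/\epsilon_0)$.

\section{The plug-in Lasso}

The plug-in equations are not the optimality conditions of a fixed convex criterion, and the weights can vanish at infinity. Solutions nevertheless exist, even for separable data.

\begin{theorem}\label{th-plug}
Let $\delta_j=0$ for all $j$.\\
(i) For all data and all $\lam>0$, there is a plug-in solution.\\
(ii) Let $0<\eta<1$. If $z^*\le(1-\eta)\lam$ and
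\begin{equation}\label{small}
n\rho\le\eta^2N_*,
\end{equation}
then there is a plug-in solution with
\[
\max_j\big|\sigma_j(P_{\hbeta})/\sigma_j^*-1\big|\le\eta,\qquad
\Delta(P_{\hbeta},P^*)\le2(1+\eta)\rho .
\]
\end{theorem}

Condition (\ref{small}) concerns every covariate, relevant or not, and it is much stronger than the condition $N_*\gg\log p$ that suffices for the oracle. One might hope that a mild violation would distort a few weights and do little harm. Part (i) of the next theorem shows that it can destroy consistency altogether. Part (ii) shows that bad solutions can exist even when (\ref{small}) holds, with or without floors.

\begin{theorem}\label{th-fail}
There are absolute constants $c_0,C_0>0$ such that each of the following holds in logistic regression along a sequence $n\to\infty$.\\
(i) Let $\delta_j=0$. There are a design with $p\le3n$ and a target with $|S|=3$ such that
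\[
N_*\ge c_0n^{1/2},\qquad\sum_j\sigma_j^*|\beta_j^*|\le C_0\log n,\qquad\|\beta^*\|\le C_0n^{1/4}\log n,
\]
and, with probability at least $1-1/n$, every plug-in solution for every $\lam>0$ satisfies
\begin{equation}\label{bad}
n^{-1}|\pi(\hbeta)-\pi(\beta^*)|_2^2\ge c_0 .
\end{equation}
(ii) Let $\log n\le n\lam^2\le(\log n)^2$ and $\delta_j=\tau\lam d_j$ with $0\le\tau\le1$. There are a design with $p\le n$ and a target with $|S|=2$ such that $N_*\ge c_0n$ and $\sum_j\sigma_j^*|\beta_j^*|\le C_0(\log n)^3$, and, with probability tending to one, some plug-in solution satisfies (\ref{bad}).
\end{theorem}

\begin{remark}\label{rem-sharp}
In part (i), take $\epsilon_0=1/n$ and $\lam=2\lam_0$. Then $z^*\le2\lam/3$ with high probability, and the oracle Lasso has error $O(n^{-1/2}(\log n)^{3/2})$. Moreover, $n\rho=O(N_*(\log n)^{3/2})$. Hence (\ref{small}) cannot be weakened by more than a factor of order $(\log n)^{3/2}$, even if one asks only for consistency and may choose both $\lam$ and the solution with knowledge of $\beta^*$. Rescaling a column changes neither the fitted probabilities nor the quantities in (\ref{rho}), so the design may be normalized in any way.
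\end{remark}

The failure is a cascade. Overfitting one observation has a small cost in the penalty, which a slightly cheaper representation of the signal can pay. Once that observation is overfitted, its fitted variance is negligible. The cost disappears, and the next observation can be overfitted in the same way. The design is arranged so that no intermediate stage of this process solves the equations.

\section{A convex correction}

\subsection{Definition and duality}

A variance is a concave function of the underlying law, so each $w_j(Q)$ is concave in $Q$. This suggests evaluating the weights at a least favorable law near the fit. Define
\begin{equation}\label{primal}
\hbeta\in\argmin_\beta\big\{\ell(\beta)+J(\beta)\big\},\qquad
J(\beta)=\max_Q\Big\{\lam\sum_jw_j(Q)|\beta_j|-K(Q,P_\beta)\Big\}.
\end{equation}
By (\ref{w1}), $J$ agrees with the plug-in penalty to first order in $\lam$:
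\begin{equation}\label{J}
0\le J(\beta)-\lam\sum_jw_j(P_\beta)|\beta_j|\le\lam^2\|\beta\|^2/4 .
\end{equation}
Concavity also shows that the laws accepted by all $p$ standardized score tests form a convex set. Let $\hQ$ be its member of maximum entropy relative to $P_0=(\nu_1,\ldots,\nu_n)$:
\begin{equation}\label{dual}
\hQ=\argmin_{Q\in\scrA}K(Q,P_0),\qquad
\scrA=\big\{Q:|z_j-\mu_j(Q)|\le\lam w_j(Q)\ \hbox{for all }j\big\}.
\end{equation}

\begin{lemma}\label{lem-dual}
For all data and all $\lam>0$, the function $\ell+J$ is convex and attains its minimum. The solution $\hQ$ of (\ref{dual}) exists, is unique and has positive masses. For every $\hbeta$ in (\ref{primal}), the maximum defining $J(\hbeta)$ is attained at $\hQ$, and $(\hbeta,\hQ)$ satisfies (\ref{KKT}).
\end{lemma}

\begin{example}
\textbf{(Logistic regression: the correction)} Let $\widehat\pi$ be the probabilities of $\hQ$. Stationarity in the definition of $J(\hbeta)$ gives
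\[
\log\frac{\widehat\pi_i}{1-\widehat\pi_i}
=x^i\hbeta+\Big(\frac12-\widehat\pi_i\Big)\lam\sum_j\frac{x_{ij}^2|\hbeta_j|}{\sigma_j(\hQ)} .
\]
The last term is the only difference from the plug-in equations. It pulls $\widehat\pi_i$ toward $1/2$, and it grows when the weight of an active covariate begins to collapse.
\end{example}

For fixed weights, the duality between $\ell_1$ penalization and maximum entropy is well known, as is its use in risk bounds \cite{DPS07}. The new point here is that the widths of the constraints may depend on the candidate law without loss of convexity. A related but nonconvex Hessian weighted ridge penalty arises from dropout \cite{WWL13}.

\subsection{Oracle inequalities}

\begin{theorem}\label{th-slow}
Let $\hQ$ be as in (\ref{dual}). The following hold in the event $z^*\le\lam$.\\
(i) If $P^*=P_{\beta^*}$, then
\begin{equation}\label{slow}
\Delta(\hQ,P^*)\le\min\Big\{\Big(\sqrt{2\rho}+\frac{\sqrt R}2\Big)^2,\ \ 6\rho+\frac{4R}{\log(e+R/\rho)}\Big\},
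\end{equation}
where the right-hand side is zero for $\beta^*=0$.\\
(ii) For any $P^*$ with positive masses, not necessarily in the model,
\[
K(P^*,\hQ)\le\inf_\beta\Big[K(P^*,P_\beta)+\lam\sum_j\{w_j^*+w_j(P_\beta)\}|\beta_j|+\frac{\lam^2\|\beta\|^2}4\Big].
\]
\end{theorem}

With $\lam=\lam_0$ and $\delta_j=\lam_0d_j/6$, the estimator involves no unknown quantity, and by Lemma \ref{lem-noise} both conclusions hold with probability at least $1-\epsilon_0$ for every design. The irrelevant covariates enter (\ref{slow}) only through $\log p$. In the setting of Remark \ref{rem-sharp}, with the same $\lam$ and no floors, the error of $\hQ$ is $O(n^{-1/2}(\log n)^3)$.

\begin{example}
\textbf{(Logistic regression: local covariates)} Suppose that $s$ covariates take values $\pm1$ on disjoint groups of $k$ subjects and vanish elsewhere. Let their coefficients equal $b=\log\{(1-\pi)/\pi\}$ with $\pi\le1/4$. The other $p-s$ covariates are irrelevant and arbitrary. With the above tuning and $t=\log(2p/\epsilon_0)$,
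\[
n\rho=sb\big\{\sqrt{2tk\pi(1-\pi)}+t/3\big\},\qquad nR=2sb^2t .
\]
If $k\pi\gg b^2t$, then (\ref{slow}) is $(2+o(1))\rho$, however large $s$ is. This improves by a factor of order $\sqrt\pi$ on (\ref{HZ}) with the usual weights $|x_j|_2/(2\sqrt n)$. Condition (\ref{small}) would require $k\pi\gtrsim s^2b^2t$ and would also restrict every irrelevant covariate.
\end{example}

The coefficient vector $\hbeta$ obeys a basic inequality of the same form as that of the oracle Lasso, with the true weights on both sides.

\begin{theorem}\label{th-fast}
Let $\hbeta$ be as in (\ref{primal}), $h=\hbeta-\beta^*$ and $D(b)=K(P^*,P_{\beta^*+b})$. In the event $z^*\le\lam/2$, we have $D(h)\le3\rho+R/2$ and
\begin{equation}\label{basic}
\frac{D(h)}4+\frac\lam5|(Wh)_{S^c}|_1\le\frac{3\lam}2|(Wh)_S|_1+\frac{3R}4 .
\end{equation}
Suppose further that $S\ne\emptyset$ and that, for some $\kappa>0$,
\begin{equation}\label{cone}
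D(b)\ge\frac{\kappa^2|(Wb)_S|_1^2}{|S|}
\quad\hbox{whenever}\quad
\frac{|(Wb)_{S^c}|_1}{10}\le|(Wb)_S|_1\le\frac{9|S|\lam}{\kappa^2}.
\end{equation}
Then both sides of (\ref{basic}) are at most $\max\{16|S|\lam^2/\kappa^2,\,3R\}$.
\end{theorem}

\begin{remark}
Condition (\ref{cone}) is a one-sided version of the general invertibility condition of \cite{HZ12}, for the design standardized by the true weights. By (\ref{norm}), $R=O(|S|\lam^2)$ when $\max_i\sum_j(d_{ij}\beta_j^*)^2$ is bounded. In that case Theorem \ref{th-fast} gives the rate $|S|(\log p)/n$ for fixed $\kappa$, with no need to estimate the individual weights consistently.
\end{remark}

\section{The price of unknown weights}

The oracle bound $2\rho$ does not contain $R$. We now show that the additional term in (\ref{slow}) belongs to the problem. An estimator below is any function $\widetilde Q$ of the data with positive masses.

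\begin{theorem}\label{th-lower}
There are absolute constants $m_0$ and $C_0$ with the following property. Let $m_0\le m\le n$, $p\ge m^2$ and $2\le L\le\log(m/\log p)$. Let $\lam=\sqrt{(4/n)\log(2p)}$ and $\delta_j=\lam d_j/6$. There are a logistic design with entries in $\{0,\pm1\}$ and a finite set $\scrB$ of targets, each with
\begin{equation}\label{sizes}
\rho\le C_0Le^{-L/2}m/n,\qquad R\le C_0L^2m/n,
\end{equation}
such that every estimator $\widetilde Q$ satisfies
\[
\max_{\beta^*\in\scrB}\rP_{\beta^*}\Big\{\Delta(\widetilde Q,P_{\beta^*})\ge\frac{Lm}{30n}\Big\}
\ \ge\ \rP_0\Big\{\Delta(\widetilde Q,P_0)\le\frac m{10n}\Big\}.
\]
\end{theorem}

At $\beta^*=0$, both $\hQ$ and the oracle Lasso have zero error with probability at least $1-1/(2p)$. Any estimator that comes within $m/(10n)$ of this must have error of order at least $Lm/n$ somewhere in $\scrB$. That exceeds the oracle bound by a factor of order $e^{L/2}$, which can be as large as $(n/\log p)^{1/2}$.

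On the other hand, the second bound in (\ref{slow}) increases in both $\rho$ and $R$, so it is $O(Lm/n)$ under (\ref{sizes}). It is therefore sharp up to a constant over the whole range of $m$ and $L$, including its logarithmic denominator. The form of Theorem \ref{th-lower} is that of the constrained risk inequalities of \cite{BL96}.

\section{Discussion}

We have studied the use of Fisher information to standardize an $\ell_1$ penalty when the information must be learned from the same data. Fitted weights work under (\ref{small}) and can fail completely just beyond it. Least favorable weights lead to a convex program whose excess over the oracle bound has the optimal order. Theorem \ref{th-lower} also shows that the lack of an unbiased variance estimator for binary data has a real statistical cost.

The design in Theorem \ref{th-fail}(i) is artificial. It delimits what can be proved for arbitrary designs and says nothing about typical ones. A factor $(\log n)^{3/2}$ separates it from Theorem \ref{th-plug}. We do not know whether floors always restore the existence of one good plug-in solution, although they do not remove the bad ones. We have not optimized the constants in Theorem \ref{th-fast}.

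\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem-w}.}
Let $H_i=|\sqrt{Q_i}-\sqrt{Q_i'}|_2$. Since $\sd_{Q_i}(u_{ij})=\min_c|(u_{ij}-c)\sqrt{Q_i}|_2$, the choice $c=\rE_{Q_i'}u_{ij}$ gives $\sd_{Q_i}(u_{ij})\le\sd_{Q_i'}(u_{ij})+d_{ij}H_i$. By symmetry and the triangle inequality,
\[
|w_j(Q)-w_j(Q')|\le\Big(\frac1n\sum_id_{ij}^2H_i^2\Big)^{1/2}.
\]
Now $H_i^2$ is at most the Kullback--Leibler divergence of $Q_i$ from $Q_i'$. It is also at most $\Delta_i/4$, where $\Delta_i=\sum_y(Q_i-Q_i')\log(Q_i/Q_i')$, because $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$. The definition of $\|\beta\|$ gives (\ref{w1}).

The terms of $\Delta_i$ are nonnegative, and they are at least $Q_i(y)(\log A)/2$ where $Q_i(y)>AQ_i'(y)$. With the same $c$,
\[
\Var_{Q_i}u_{ij}\le\rE_{Q_i}(u_{ij}-c)^2\le A\Var_{Q_i'}u_{ij}+2d_{ij}^2\Delta_i/\log A .
\]
Averaging over $i$, taking square roots and summing over $j$ gives (\ref{w2}). $\hfill\Box$

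\medskip\noindent{\bf Proof of Lemma \ref{lem-noise}.}
By Bernstein's inequality, a sum of independent centered variables bounded by $d$, with total variance $v$, exceeds $\sqrt{2vt}+dt/3$ in absolute value with probability at most $2e^{-t}$. Take $d=d_j$, $v=n(\sigma_j^*)^2$ and $t=n\lam_0^2/2$, and apply the union bound. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-plug}.}
(i) The functions $Z_j(\beta)=\{z_j-\dot\psi_j(\beta)\}/\sigma_j(P_\beta)$ are continuous. We first show that
\[
E=\{\beta:\sgn(\beta_j)Z_j(\beta)\ge\lam\ \hbox{whenever }\beta_j\ne0\}
\]
is bounded. Otherwise there is a sequence in $E$ with $|\beta|_2\to\infty$ and $\beta/|\beta|_2\to v$. Eventually $\sgn(\beta_j)=\sgn(v_j)$ whenever $v_j\ne0$, so that
\begin{equation}\label{escape}
\langle v,z-\dot\psi(\beta)\rangle\ge\lam\sum_j|v_j|\sigma_j(P_\beta)>0 .
\end{equation}
Put $g_i(y)=\max_{y'}\langle v,u_i(y')\rangle-\langle v,u_i(y)\rangle\ge0$. The left-hand side of (\ref{escape}) is at most $n^{-1}\sum_i\rE_\beta g_i$. Along the sequence, $\rP_\beta(g_i>0)\to0$. Since $(\rE_\beta g_i)^2\le\rP_\beta(g_i>0)\rE_\beta g_i^2$, we get $\rE_\beta g_i\le o(1)\sd_\beta(g_i)$. But $n^{-1}\sum_i\sd_\beta(g_i)\le\sum_j|v_j|\sigma_j(P_\beta)$, which contradicts (\ref{escape}).

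Choose $M$ with $E\subset(-M,M)^p$. Map $\beta$ to the vector obtained by soft thresholding $\beta+Z(\beta)$ at $\lam$ and projecting onto $[-M,M]^p$. By Brouwer's theorem this map has a fixed point. Every fixed point lies in $E$, so the projection is inactive there. The fixed point equation is then (\ref{KKT}) with $\hQ=P_\beta$.

(ii) Let $w$ lie in the box $\prod_j[(1-\eta)\sigma_j^*,(1+\eta)\sigma_j^*]$. Since $\ell$ is bounded below, the minimizers of $\ell(\beta)+\lam\sum_jw_j|\beta_j|$ exist and are bounded uniformly over the box. The function $\psi$ is affine between any two of them, so they share one tuple of laws $P(w)$. Limits of minimizers are minimizers, so $P(w)$ is continuous. By (\ref{HZ}), $\Delta(P(w),P^*)\le2(1+\eta)\rho\le4\rho$. Applying (\ref{w1}) to a coordinate vector gives
\[
|\sigma_j(P(w))-\sigma_j^*|\le d_j\rho^{1/2}\le\eta d_j(N_*/n)^{1/2}\le\eta\sigma_j^* .
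\]
Thus $w\mapsto\sigma(P(w))$ maps the box into itself and has a fixed point. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-fail}.}
Write $\Lam=n^{1/2}\lam$, $\theta=X\hbeta$, $r=y-\pi(\hbeta)$, $V_i=|r_i|(1-|r_i|)$ and $\omega(x)^2=\sum_ix_i^2V_i$. We call $x_j'r$ the score of $x_j$. The plug-in equations state that
\[
|x_j'r|\le\Lam\{\omega(x_j)+n^{1/2}\delta_j\},
\]
with equality and with the sign of $\hbeta_j$ when $\hbeta_j\ne0$. The margin of row $i$ is $e_i=(2y_i-1)\theta_i$, and $V_i\le|r_i|\le\exp(-e_i)$. We identify a row, or a set of rows, with its indicator vector.

Let $B$ be a set of $q$ rows, with $q$ a power of two, and let $H_1,\ldots,H_q$ be orthogonal $\pm1$ vectors supported on $B$. We use the implication
\begin{equation}\label{Had}
\theta_B'r_B\ge t\sqrt q\,\max_l|H_l'r|,\quad t\ge0\qquad\Longrightarrow\qquad|r_B|_1\le qe^{-t}.
\end{equation}
Indeed, $\sqrt q\max_l|H_l'r|\ge\sqrt q\,|r_B|_2\ge|r_B|_1$, while Jensen's inequality gives
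\[
\theta_B'r_B=\sum_{i\in B}e_i|r_i|\le\sum_{i\in B}|r_i|\log(1/|r_i|)\le|r_B|_1\log(q/|r_B|_1).
\]

\smallskip\noindent
(i) {\it The design.} Let $q$ be a large power of two, $m=q^2$, $L=\log m$, $F=20L$ and $\xi_k=2F(2-k/m)^{1/2}$. The rows consist of three blocks $I_0,I_1,I_2$ of size $m$, a block $B$ of size $q$, and single rows $a_k,b_k,c_k,\bar c_k$ for $1\le k\le m$. Thus $n=7m+q$. The columns are
\[
x_0=I_2+\sum_{k}\{20Lb_k+5L(c_k+\bar c_k)\}
\]
and the following families, with all choices of signs and of $l\le q$:
\begin{eqnarray*}
\scrF_0:&&I_0\pm\xi_0I_1\pm50L\sqrt q\,H_l,\\
\scrF_k:&&I_0\pm\xi_kI_1\pm Fa_k\pm m^6\sum_{j<k}(c_j-\bar c_j)\pm m^6B,\qquad1\le k\le m,\\
\scrG_k:&&I_0+m^2(c_k+\bar c_k-b_k)\pm m^2a_k\pm m^2B,\qquad1\le k\le m.
\end{eqnarray*}
Then $p\le20m+4q+1\le3n$. The target has coefficient $1$ on $x_0$ and $1/2$ on each of the two columns $I_0\pm(\xi_0I_1+50L\sqrt qH_1)$, so that $X\beta^*=I_0+x_0$.

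Every column other than $x_0$ takes its largest absolute value throughout $B$, where $\pi_i(\beta^*)=1/2$. Its effective sample size is therefore at least $q/4$. That of $x_0$ has order $m/L^2$. The three relevant columns have length $O(L\sqrt m)$ and entries $O(L\sqrt q)$. This proves the three stated bounds.

With probability at least $1-3m^{-4}-2^{1-q}\ge1-1/n$, the response is $1$ in all rows $b_k,c_k,\bar c_k$ and is not constant on $B$. Fix such data, any $\Lam>0$ and any plug-in solution. We show that $|\pi_i(\hbeta)-\pi_i(\beta^*)|\ge0.01$ in at least $m$ rows.

\smallskip\noindent
{\it Families.} Each family consists of a fixed part $v_0$ and summands with free signs, all with disjoint supports. Its columns share one value of $\omega$. Its largest absolute score $T$ is $|v_0'r|$ plus the largest score of each summand, and $T\le\Lam\omega$. The mass of a family is the sum of its $|\hbeta_j|$, and we call the family active if its mass is positive. In that case $T=\Lam\omega$, and whenever $\hbeta_j\ne0$, each part of $\sgn(\hbeta_j)x_j$ attains its largest absolute score. This has two consequences.
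\begin{itemize}
\item[(P1)] Every coefficient in the family satisfies $\hbeta_jv_0'r\ge0$.
\item[(P2)] The contribution of a summand to $\theta$ has inner product with $r$ equal to the mass times the largest score of that summand. A summand $\pm v$ with $v'r\ne0$ contributes the mass times $\sgn(v'r)v$.
\end{itemize}
Let $M_k,T_k,\omega_k$ denote the mass, largest score and weight of $\scrF_k$. Let $\gamma_k$ be $m^2$ times the sum of the coefficients in $\scrG_k$, and let $r_0=I_0'r$. By (P2),
\begin{equation}\label{margin}
e(a_k)\ge FM_k+|\gamma_k| .
\end{equation}

\smallskip\noindent
{\it Step 1: two easy cases.} The weight of $\scrG_k$ is at most $m^2\sqrt q$. If $\Lam<4/q$, then $|r(a_k)|\le4/\sqrt q$ for all $k$. The true probability in these rows is $1/2$, so we are done. We are also done if $\theta$, which is constant on each of $I_0,I_1,I_2$, differs from $X\beta^*$ by more than $0.1$ on one of them. Assume from now on that neither case occurs. In particular, the coefficient $\alpha$ of $x_0$ lies in $[0.9,1.1]$, and $V_i\ge0.24$ on $I_1$.

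\smallskip\noindent
{\it Step 2: the families $\scrF_k$ carry the signal.} The summands built from $c_j-\bar c_j$ contribute some vector $\sum_j\zeta_j(c_j-\bar c_j)$ to $\theta$. By (P2), $\sum_j\zeta_j\{r(c_j)-r(\bar c_j)\}\ge0$. The two rows of a pair have the same response, and their predictors differ by $2\zeta_j$. Each term with $\zeta_j\ne0$ is therefore negative. Hence all $\zeta_j$ vanish, these summands have score zero, and
\[
\theta(c_k)=\theta(\bar c_k)=5L\alpha+\gamma_k,\qquad\theta(b_k)=20L\alpha-\gamma_k .
\]
If $\gamma_k>0$, then (P1) gives $r_0+m^2\{2r(c_k)-r(b_k)\}\ge0$. Thus $r(b_k)\le1/m+2m^{-4}<1/2$, so that $\theta(b_k)>0$ and $\gamma_k<22L$. The families $\scrG_k$ therefore contribute at most $22L/m$ to $\theta$ on $I_0$. It follows that the coefficients in $\scrF_0,\ldots,\scrF_m$ sum to at least $0.8$, and $\sum_{k\ge0}M_k\ge0.8$. Now (P2) forces $I_1'r=0$, since otherwise $|\theta|\ge1.6F$ on $I_1$. Thus
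\begin{equation}\label{scores}
T_0=|r_0|+50L\sqrt q\max_l|H_l'r|,\qquad T_k=|r_0|+F|r(a_k)|+m^6|B'r|\quad(k\ge1).
\end{equation}

\smallskip\noindent
{\it Step 3: the block $B$ has negligible variance.} If $M_0\ge0.4$, then (P2) and (\ref{Had}) with $t=20L$ give
\begin{equation}\label{Bsat}
|r_B|_1\le m^{-19},\qquad T_0\le|r_0|+m^{-18}.
\end{equation}
If $M_0<0.4$, then $\sum_{k\ge1}M_k>0.4$, and we claim that $B'r=0$. If $B'r>0$, then (P2) gives $\theta_i\ge0.4m^6-20L\sqrt q$ throughout $B$. Some response in $B$ is $0$, so $B'r<0$, a contradiction. The case $B'r<0$ is symmetric.

In both cases $T_k\le|r_0|+F+1$ for $k\ge1$. Since $|r_0|\le\Lam\omega_0$, $\omega_0=O(Lq)$ and $\Lam\ge4/q$,
\begin{equation}\label{cap}
\omega_k\le m\quad\hbox{for every active }\scrF_k,\ k\ge0 .
\end{equation}
We conclude that $\sum_{i\in B}V_i\le m^{-10}$, by (\ref{Bsat}) in the first case and by (\ref{cap}) in the second.

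In either case some active $\scrF_k$ has $T_k\le|r_0|+F+1$. The block $I_1$ alone gives $\omega_k\ge0.97Fq$, and $\Lam q\ge4$, so $|r_0|\ge F\Lam q/2$. By (P1) and Step 2, $r_0$ is positive. Hence
\begin{equation}\label{r0}
r_0\ge10L\Lam q .
\end{equation}

\smallskip\noindent
{\it Step 4: a dichotomy for each $k$.} If $\gamma_k<0$, then $\theta(c_k)<\theta(b_k)$. The fixed part of $\scrG_k$ then has positive score, contrary to (P1). So $\gamma_k\ge0$ and $\theta(c_k)\ge4.5L$.

Suppose that both $e(a_k)\ge4L$ and $\theta(b_k)\ge4L$. Then the squared weight of $\scrG_k$ is at most $m/4+5\le q^2$. By (\ref{r0}), its largest score is at least $r_0-m^{-2}>\Lam q$, which is impossible. In view of (\ref{margin}), each $k$ is therefore of one of two types:
\[
\hbox{low: }\ e(a_k)<4L,\ \ \gamma_k<4L,\ \ M_k<0.2;\qquad\quad
\hbox{high: }\ e(a_k)\ge\gamma_k>14L .
\]

\smallskip\noindent
{\it Step 5: every $k$ is high.} Otherwise let $k$ be the first low index. Then $0\le\theta(c_k)\le9.5L$, so $V(c_k)\ge m^{-9.5}/4$. For $j>k$ this gives $\omega_j^2\ge m^{2.5}/2$, and $\scrF_j$ is inactive by (\ref{cap}).

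The indices $j<k$ are high, so their rows $c_j,\bar c_j$ contribute at most $2m^{13}m^{-18.5}\le1$ to $\omega_k^2$. For $1\le j<k$, the blocks $I_0$ and $B$ contribute equally to $\omega_j^2$ and $\omega_k^2$. Using $\xi_j^2-\xi_k^2\ge4F^2/m$ and (\ref{scores}), we obtain
\begin{equation}\label{compare}
\omega_j^2-\omega_k^2\ge0.96F^2-F^2/4-2\ge1,\qquad T_j\le T_k+Fm^{-14}.
\end{equation}
If $\scrF_j$ were active, the first inequality and (\ref{cap}) would give $\omega_j-\omega_k\ge1/(2m)$. The second would give $\omega_j-\omega_k\le Fm^{-14}/\Lam\le m^{-13}$. So $\scrF_j$ is inactive.

Since $M_k<0.2$, we now have $M_0\ge0.6$, and (\ref{Bsat}) holds. Then $B$ contributes at most $m^{-7}$ to $\omega_k^2$, and (\ref{compare}) holds for $j=0$ as well. This makes $\scrF_0$ inactive, a contradiction. Hence $|r(a_k)|\le m^{-14}$ for all $k$, which proves (i).

\smallskip\noindent
(ii) Let $m$ be a large power of two and $L=\log m$. Take blocks $I_0,I_1,B$ of size $m$, so that $n=3m$. The columns are $I_0\pm L^3I_1$, each with true coefficient $1/2$, and the irrelevant columns $I_0\pm10L\sqrt mH_l$, $l\le m$. Then $N_*\ge m/4$ and $\sum_j\sigma_j^*|\beta_j^*|=O(L^3)$.

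For $M\in[1/2,3/2]$, let $\theta_B$ minimize the loss of the rows in $B$ over the convex hull of the vectors $\pm10ML\sqrt mH_l$. This minimizer is unique and continuous in $M$. It is produced by nonnegative coefficients on the irrelevant columns with sum $M$, and these give $\theta=M$ on $I_0$ and $\theta=0$ on $I_1$. By optimality, each column used has the largest score among the irrelevant columns, namely
\[
T(M)=I_0'r+10L\sqrt m\max_l|H_l'r| .
\]
By (\ref{Had}) with $q=m$ and $t=5L$, we have $|r_B|_1\le m^{-4}$. So $T(M)=I_0'r+o(1)$, and (\ref{bad}) holds. The common weight of the irrelevant columns, floor included, is a continuous function $\bar\omega(M)$ with values in $[\sqrt m/3,\,21L^2\sqrt m]$.

With probability tending to one, $I_0'r\ge m/20$ at $M=1/2$, $I_0'r\le-m/20$ at $M=3/2$, and $|I_1'r|\le\Lam\sqrt m/4$. Some $M$ then satisfies $T(M)=\Lam\bar\omega(M)$. At this $M$ we have $I_0'r>0$, so the equations hold for all the irrelevant columns. The two relevant columns have coefficient zero and absolute score at most
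\[
21\Lam L^2\sqrt m+\Lam L^3\sqrt m/4\le\Lam L^3\sqrt m/2\le\Lam\,\omega(I_0\pm L^3I_1).
\]
We have thus constructed a plug-in solution. $\hfill\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem-dual}.}
The identity
\begin{equation}\label{tilt}
K(Q,P_\beta)=K(Q,P_0)+\psi(\beta)-\langle\beta,\mu(Q)\rangle
\end{equation}
gives $\ell(\beta)+J(\beta)=\max_QG(\beta,Q)$, where
\[
G(\beta,Q)=\langle\beta,\mu(Q)-z\rangle+\lam\sum_jw_j(Q)|\beta_j|-K(Q,P_0).
\]
The function $G$ is continuous, convex in $\beta$ and strictly concave in $Q$. In particular, $\ell+J$ is convex.

Let $Q^t_i$ be the mixture of $\nu_i$ and the point mass at $y_i$, with weights $t$ and $1-t$. Then $|z_j-\mu_j(Q^t)|=O(t)$, while $w_j(Q^t)\ge\sqrt t\,\sigma_j(P_0)>0$. For small $t>0$, $Q^t$ thus satisfies all the constraints of $\scrA$ strictly. So $\scrA$ is nonempty, compact and convex, and $\hQ$ exists and is unique. Also $G(\beta,Q^t)\to\infty$ as $|\beta|_2\to\infty$, so $\ell+J$ attains its minimum. The Pythagorean inequality for information projections onto a convex set \cite{Csi75} states that
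\begin{equation}\label{Pyth}
K(Q,\hQ)+K(\hQ,P_0)\le K(Q,P_0)\qquad\hbox{for all }Q\in\scrA .
\end{equation}
Taking $Q=Q^t$ shows that $\hQ$ has positive masses.

Finally, $\inf_\beta G(\beta,Q)$ equals $-K(Q,P_0)$ on $\scrA$ and $-\infty$ elsewhere. The set of all $Q$ is compact, so the minimax theorem shows that $(\hbeta,\hQ)$ is a saddle point of $G$. Maximality in $Q$ is the assertion about $J(\hbeta)$, and minimality in $\beta$ is (\ref{KKT}). $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-slow}.}
The event $z^*\le\lam$ means that $P^*\in\scrA$. By (\ref{Pyth}) and (\ref{tilt}), for every $\beta$,
\begin{eqnarray}\label{master}
K(P^*,\hQ)+K(\hQ,P_\beta)
&\le&K(P^*,P_\beta)+\langle\beta,\mu(P^*)-\mu(\hQ)\rangle\nonumber\\
&\le&K(P^*,P_\beta)+\lam\sum_j\{w_j^*+w_j(\hQ)\}|\beta_j| .
\end{eqnarray}
Since $\lam\sum_jw_j(\hQ)|\beta_j|-K(\hQ,P_\beta)\le J(\beta)$, part (ii) follows from (\ref{J}).

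For part (i), put $\Delta=\Delta(\hQ,P^*)$, which is finite. Taking $\beta=\beta^*$ in (\ref{master}) gives
\[
\Delta\le\rho+\lam\sum_jw_j(\hQ)|\beta_j^*| .
\]
By (\ref{w1}), $\Delta\le2\rho+\sqrt{R\Delta}/2$, which yields the first bound. By (\ref{w2}),
\[
\Delta\le(1+\sqrt A)\rho+\sqrt{2R\Delta/\log A},\qquad\hbox{so}\qquad
\Delta\le2(1+\sqrt A)\rho+2R/\log A .
\]
For $\beta^*\ne0$, take $A=e+R/\rho$. The inequality $\log A\le(2/e)\sqrt A$ gives
\[
\sqrt A\,\rho\le(2/e)A\rho/\log A\le2\rho+R/\log A,
\]
and the second bound follows. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-fast}.}
Put $D=D(h)$. We have $\ell(\hbeta)-\ell(\beta^*)=D-\langle h,z-\mu(P^*)\rangle$. The minimality of $\hbeta$ and (\ref{J}) give
\[
D+J(\hbeta)\le(\lam/2)|Wh|_1+\rho+R/4 .
\]
Let $Q=(P^*+P_{\hbeta})/2$, the mixture being taken in each row. By convexity, both $K(Q,P_{\hbeta})$ and $K(P^*,Q)$ are at most $D/2$. By concavity of the variance, $v_j=\min\{w_j(Q),w_j^*\}$ is at least $w_j^*/\sqrt2$. Using this $Q$ in the definition of $J(\hbeta)$, we find
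\begin{equation}\label{mix}
D/2+\lam\sum_jv_j|\hbeta_j|\le(\lam/2)|Wh|_1+\rho+R/4 .
\end{equation}
Since $\lam|Wh|_1\le\lam|W\hbeta|_1+\rho$, this implies $D\le3\rho+R/2$. Next, (\ref{w1}) gives
\[
\lam\sum_{j\in S}v_j|\hbeta_j|
\ge\rho-\lam\sum_j(w_j^*-v_j)|\beta_j^*|-\lam|(Wh)_S|_1
\ge\rho-\sqrt{RD/2}-\lam|(Wh)_S|_1 .
\]
Insert this in (\ref{mix}) and use $\sqrt{RD/2}\le D/4+R/2$ and $1/\sqrt2-1/2>1/5$. The result is (\ref{basic}).

Let $a=|(Wh)_S|_1$. If $\lam a\le3R/2$, the right-hand side of (\ref{basic}) is at most $3R$. Otherwise it is at most $2\lam a$, so that $|(Wh)_{S^c}|_1\le10a$ and $D\le8\lam a$. Suppose that $a>8|S|\lam/\kappa^2$, and choose $t\in(0,1]$ with $8|S|\lam/\kappa^2<ta\le9|S|\lam/\kappa^2$. The convexity of $D(\cdot)$ gives $D(th)\le8\lam ta<\kappa^2(ta)^2/|S|$, contrary to (\ref{cone}). Hence $2\lam a\le16|S|\lam^2/\kappa^2$. $\hfill\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th-lower}.}
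We use the following result of \cite{GH02}; see also \cite{LPRT05}. There are absolute constants $m_0$ and $c_1>0$ such that, for $m\ge m_0$ and $m^2\le p\le2^m$, the absolute convex hull of $p$ independent uniform vectors in $\{\pm1\}^m$ contains
\[
c_1\big\{v\in\real^m:|v|_\infty\le1,\ |v|_2^2\le\log(p/m)\big\}
\]
with positive probability. Our assumptions imply $\log p\le me^{-L}$, so the result applies. Use such vectors as the first $m$ rows of the columns of $X$, and let the other rows be zero.

Since $(\log p)/2\le\log(p/m)\le m$, for each $v\in\{\pm1\}^m$ there is a $\beta_v$ such that $x^i\beta_v=Lv_i$ for $i\le m$ and $|\beta_v|_1\le(L/c_1)\sqrt{2m/\log p}$. Let $\scrB$ be the set of these $\beta_v$. At each of them,
\[
\lam\|\beta_v\|\le\lam|\beta_v|_1=O(L\sqrt{m/n}),\qquad
w_j^*\le\sqrt{me^{-L}/n}+\lam/6=O(e^{-L/2}\sqrt{m/n}).
\]
This proves (\ref{sizes}).

Let $\widetilde\pi_i$ and $\widetilde\theta_i$ be the probabilities and logits of $\widetilde Q$, so that
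\[
n\Delta(\widetilde Q,P_\beta)=\sum_i(\widetilde\theta_i-x^i\beta)\{\widetilde\pi_i-\pi_i(\beta)\},
\]
a sum of nonnegative terms. At $\beta=0$, a row with $|\widetilde\theta_i|>1$ contributes more than $1/5$. In the event $\Omega=\{\Delta(\widetilde Q,P_0)\le m/(10n)\}$, at least half of the first $m$ rows therefore have $|\widetilde\theta_i|\le1$. At any $\beta_v$, each such row contributes at least
\[
(L-1)\Big(\frac1{1+e^{-2}}-\frac1{1+e^{-1}}\Big)\ge\frac L{15}.
\]
Thus $\Delta(\widetilde Q,P_{\beta_v})\ge Lm/(30n)$ in $\Omega$ for all $v$. If $v$ is uniform on $\{\pm1\}^m$, the responses are marginally independent and uniform on $\{0,1\}$. Hence $\rP_0(\Omega)=2^{-m}\sum_v\rP_{\beta_v}(\Omega)$, and the theorem follows. $\hfill\Box$

\end{document}
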